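# The Low-Rank Barrier of Attention for Arbitrary Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

For $n$ orthonormal tokens, the expected rank of a randomly initialized hardmax attention matrix is known to be at most $(1-1/e)n+O(1)\approx0.63n$. Orthonormality makes the rows of this matrix independent, but it excludes every sequence that is longer than the model dimension. We remove this assumption. The bound $(1-1/e+o(1))n$ holds for every head dimension and every query weight matrix, provided only a vanishing fraction of token pairs have cosine similarity above some fixed $\rho<1$. The constant $1-1/e$ is optimal. With no assumption on the tokens at all, the expected rank is below $0.79n$ for large $n$. We also determine the head dimension $d_h$ needed to reach the barrier. For tokens separated by a fixed angle, the expected rank is $o(n)$ whenever $d_h=o(\log^2n)$, and for orthonormal tokens it saturates once $d_h/\log^2n\to\infty$. The critical scale is therefore $\log^2n$, rather than the previously proposed $\log n$.

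## 1 Introduction

A Transformer mixes its $n$ input tokens through $n\times n$ attention matrices (Vaswani et al., 2017). The rank of such a matrix counts the linearly independent mixtures that one head produces, so it is a natural measure of the capacity of that head.

The paper *On the Limitation and Redundancy of Transformers: A Rank Perspective*, cited below as [LR], identified two properties of this rank at initialization. The first is the *low-rank barrier*: if the input satisfies $XX^\top=I_n$ and the query and key weights are Gaussian, the hardmax attention matrix has expected rank at most $(1-1/e)n+O(1)$ ([LR], Theorem 1). The second is the *model-reduction effect*: the rank stops growing after a critical head dimension, which [LR] place at order $\log n$ by a Johnson–Lindenstrauss approximation.

The proof of the barrier is an occupancy calculation, and it needs the rows to choose their columns independently. The perturbative extension in [LR] still requires $n\le d$, where $d$ is the model dimension, and entrywise deviations from $I_n$ of order $o(n^{-3/2}(d+d_h)^{-1})$. For general inputs the rows are dependent, and dependence can raise the rank. For example, the two tokens $x,-x$ give a full-rank matrix almost surely. It is thus natural to ask whether correlated tokens can break the barrier on long sequences.

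Our contributions are the following.

1. We prove the barrier $(1-1/e+o(1))n$ whenever most tokens have diverging *local dimension*, however slow the divergence. It suffices that most pairs of tokens are not nearly parallel. The token norms, the query weights and the head dimension are arbitrary, and $n$ may be much larger than $d$.
2. We prove the barrier $(0.7899\ldots+o(1))n$ for every input sequence.
3. We prove a much smaller upper bound for narrow heads, again for general inputs. For orthonormal inputs we add a lower bound, which locates the saturation at $d_h\asymp\log^2n$.

Section 2 sets up the model. Section 3 states and discusses the results. Related work and all proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The standard Gaussian measure is $\gamma$, and its density on $\mathbb R^m$ is $\varphi_m$. We put $\varphi=\varphi_1$, let $\Phi$ be its distribution function, and set $\bar\Phi=1-\Phi$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural.

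## 2 Problem Formulation

Let $X=[x_1,\dots,x_n]^\top\in\mathbb R^{n\times d}$, with $n\ge2$, be the input. A head with weights $W_q,W_k\in\mathbb R^{d\times d_h}$ and temperature $T$ has attention matrix $\mathrm{softmax}(XW_qW_k^\top X^\top/T)$. Following [LR], we study the low-temperature model and its rank
$$R:=\operatorname{rank}\big(\mathrm{hardmax}(XW_qW_k^\top X^\top)\big).$$
Here hardmax puts a one at the largest entry of each row and zeros elsewhere. Ties go to the smallest index. Thus $R$ is the number of distinct columns selected by the rows.

Throughout, $W_k$ is a Gaussian matrix. The matrix $W_q$ is arbitrary: it may be fixed, or random and independent of $W_k$. We put $m:=\min\{d,d_h\}$.

## 3 Theoretical Analysis

### 3.1 Preliminaries

The directions in which token $j$ has the highest score form the closed convex cone
$$\mathcal K_j:=\{z\in\mathbb R^d:\langle z,x_l-x_j\rangle\le0\text{ for all }l\in[n]\}.$$
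We define the *local dimension* of token $j$, and the number of tokens of local dimension below $D$, by
$$\delta_j:=\mathbb E_{g\sim\mathcal N(0,I_d)}\operatorname{dist}(g,\mathcal K_j)^2,\qquad N(D):=\#\{j\in[n]:\delta_j<D\}.$$
The number $\delta_j$ is the statistical dimension (Amelunxen et al., 2014) of the cone generated by the differences $x_l-x_j$. It depends only on $X$.

A simpler statistic is enough for most purposes. For nonzero tokens and $\rho\in[0,1)$, let
$$\eta_\rho:=\frac1{n^2}\#\big\{(i,j)\in[n]^2:\langle x_i,x_j\rangle>\rho\|x_i\|\|x_j\|\big\},\qquad L_\rho:=(1-\rho)\log\frac1{\eta_\rho}.$$
Diagonal pairs are counted, so $\eta_\rho\ge1/n$. Orthonormal inputs have $L_0=\log n$.

### 3.2 Main Results

**Theorem 1 (low-rank barrier).** *Let $X$, $W_q$, $d$ and $d_h$ be arbitrary.*

*(i) For every $D>0$,*
$$\mathbb ER\le(1-e^{-1})n+Ce^{-cD}n+N(D)+1.$$

*(ii) If the tokens are nonzero, then for every $\rho\in[0,1)$,*
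$$\mathbb ER\le\big(1-e^{-1}+C\eta_\rho^{\,c(1-\rho)}\big)n.$$

*(iii) For every input,*
$$\mathbb ER\le\operatorname{erf}\Big(\frac{\sqrt\pi}2\Big)n+\frac{Cn}{\sqrt{\log n}},\qquad\operatorname{erf}\Big(\frac{\sqrt\pi}2\Big)=0.7899\ldots$$

**Remark 1.** If all pairwise cosines are at most $0.99$, part (ii) gives $(1-e^{-1})n+O(n^{1-c})$. Such sequences can be exponentially long in $d$. Part (ii) also allows repeated tokens, since it only needs $\eta_\rho\to0$.

**Remark 2.** If $\mu$ is the mean squared cosine over all $n^2$ pairs, then $\eta_{1/2}\le4\mu$. Independent standard Gaussian tokens have $\mathbb E\mu\le1/n+1/d$. So the bound $(1-e^{-1}+o(1))n$ holds for these tokens as $n,d\to\infty$ at any relative rate. This is the data model of the basic simulations in [LR].

**The model-reduction effect.** Narrow heads stay far below the barrier.

**Theorem 2.** *Let $X$, $W_q$, $d$ and $d_h$ be arbitrary. For every $D>0$,*
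$$\mathbb ER\le2n\exp\big(-c\min\{D,D^2/m\}\big)+N(D)+1.\tag{1}$$
*If the tokens are nonzero, then for every $\rho\in[0,1)$,*
$$\mathbb ER\le Cn\exp\big(-c\min\{L_\rho,L_\rho^2/m\}\big).\tag{2}$$

When all pairwise cosines are at most a fixed $\rho<1$, bound (2) gives $\mathbb ER=o(n)$ whenever $d_h=o(\log^2n)$. The next theorem shows that this scale and the constant $1-e^{-1}$ are both optimal.

**Theorem 3.** *If $XX^\top=I_n$ and $W_q,W_k$ are independent Gaussian matrices, then*
$$\mathbb ER\ge\Big(1-e^{-1}-\frac{C\log n}{\sqrt{d_h}}\Big)n.$$

In the setting of [LR], the three theorems give, as $n\to\infty$,
$$\frac{\mathbb ER}n\longrightarrow\begin{cases}0,&d_h/\log^2n\to0,\\1-e^{-1},&d_h/\log^2n\to\infty.\end{cases}$$

**Remark 3.** Every nonzero singular value of a hardmax matrix is at least one. For distinct tokens and nonzero queries, softmax converges to hardmax almost surely as $T\to0$. In that case the bounds also hold for the $T\to0$ limit of the expected numerical rank of softmax attention, at any fixed tolerance in $(0,1)$.

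### 3.3 Discussions

First, Theorem 2 strengthens the upper bound of [LR] even for orthonormal inputs. If $d_h\le A\log n$ with $A\ge1$ fixed, then $\mathbb ER\le Cn^{1-c/A}$. Hence no fixed multiple of $\log n$ achieves saturation. This is compatible with their measurements. Table 2 of [LR] reports saturation at $d_h=16,32,48,64$ for $n=25,50,100,200$, and the corresponding ratios $d_h/\log^2n$ are about $1.5,2.1,2.3,2.3$.

Second, two points remain unsettled. We do not know whether the constant in Theorem 1(iii) can be lowered to $1-e^{-1}$. By part (i), any counterexample must have a positive fraction of tokens with bounded local dimension. Also, for orthonormal inputs and wide heads our general argument has error $O(n^{1-c})$, whereas the argument of [LR], which uses independent rows, has error $O(1)$.

## 4 Conclusion

The low-rank barrier does not depend on orthonormal inputs or on random query weights. Gaussian key weights alone keep the expected hardmax rank below $0.79n$ on every long input, and at most $(1-1/e+o(1))n$ when most token pairs are not nearly parallel. For well-separated tokens, a rank proportional to $n$ requires a head dimension of order at least $\log^2n$.

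## References

[LR] Anonymous. On the limitation and redundancy of Transformers: A rank perspective. Manuscript under double-blind review.

D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3, 2014.

E. Bakaev and A. Polyanskii. Optimal partial plank coverings. arXiv:2607.27483, 2026.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 2, 1951.

S. Bhojanapalli, C. Yun, A. S. Rawat, S. Reddi, and S. Kumar. Low-rank bottleneck in multi-head attention models. *ICML*, 2020.

Y. Dong, J.-B. Cordonnier, and A. Loukas. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. *ICML*, 2021.

G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields*, 130, 2004.

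T. Hayase and R. Karakida. Gaussian equivalence for multi-head self-attention. arXiv:2610.10033, 2026.

S. Hoehner and G. Kur. On the optimality of random partial sphere coverings in high dimensions. arXiv:2501.10607, version of August 2026.

A. Mulgund. Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.

T. Nait Saada, A. Naderi, and J. Tanner. Mind the gap: A spectral analysis of rank collapse and signal propagation in attention layers. arXiv:2410.07799, 2024.

S. Nakamura and H. Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337, 2025.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62, 1967.

Y. Sui, J. Zhang, and Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.

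S. Szarek and E. Werner. A nonsymmetric correlation inequality for Gaussian measure. *J. Multivariate Anal.*, 68, 1999.

A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Related Work

The closest work is [LR]. The model, the constant $1-1/e$ and the reduction of the rank to a count of selected columns come from that paper. Bhojanapalli et al. (2020) relate head size to the attention patterns that a head can represent, and Dong et al. (2021) study the loss of rank with depth. Nait Saada et al. (2024) and Hayase & Karakida (2026) analyze the spectra of random softmax attention matrices, and Sui et al. (2026) bound the approximation rank of softmax attention. We know of no earlier proof of the hardmax barrier beyond nearly orthonormal inputs.

Our tools come from Gaussian and convex geometry. Hoehner & Kur (2026) show that $N\to\infty$ congruent caps of total measure one, placed in antipodal pairs, cover at most $1-1/e+o(1)$ of the sphere in $\mathbb R^d$ when $\log N=o(\sqrt d)$. They trim circular cones and apply the inequality of Šidák (1967). Our trimming step is similar, but we need arbitrary cones and have no symmetry. Nonsymmetric correlation inequalities were proved by Szarek & Werner (1999) and Nakamura & Tsuji (2025). Mulgund (2026) centers half-lines by exponential tilts in order to bound Gaussian maxima, and Lemma 2 uses this centering idea. Lemma 3 is the Gaussian counterpart of the partial plank covering theorem for the ball of Bakaev & Polyanskii (2026), and it rests on the sign argument of Bang (1951). We prove these two lemmas for completeness and claim no novelty for them.

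The new step is Proposition 1. It bounds the probability that one of several arbitrarily correlated Gaussian vectors lands in a convex cone, in terms of the measure and the barycenter of the cone.

## B Proofs

The argument has three steps.

1. We bound from below the probability that a Gaussian vector avoids a family of distant half-spaces (Lemma 2) or a family of planks (Lemma 3). The directions are arbitrary.
2. We slice a cone along one direction. If its barycenter is far from the origin, we use slices that are half-lines. Otherwise a cone of small measure is thin, and we use slices that are short intervals (Proposition 1).
3. We sum over the cones $\mathcal K_j$. Lemma 4 shows that a large local dimension forces a distant barycenter.

We use the following known facts, in which $g$ is a standard Gaussian vector.

- **Prékopa–Leindler inequality** (Prékopa, 1973). Let $\alpha_i>0$ sum to one. If nonnegative measurable functions satisfy $f(\sum_i\alpha_iy_i)\ge\prod_if_i(y_i)^{\alpha_i}$ for all $y_i$, then $\int f\ge\prod_i(\int f_i)^{\alpha_i}$. Consequently, marginals of log-concave functions are log-concave.
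- **Hargé's inequality** (Hargé, 2004). If $z$ has a log-concave density with respect to $\gamma$ and $f$ is convex, then $\mathbb Ef(z-\mathbb Ez)\le\mathbb Ef(g)$.
- **Sudakov's inequality** (Vershynin, 2018, Section 7.4). If $v_1,\dots,v_M$ have pairwise distances at least $\varepsilon$, then $\mathbb E\max_l\langle g,v_l\rangle\ge c\varepsilon\sqrt{\log M}$.
- **Cap bound** (Ball, 1997, Lemma 2.2). If $u$ is uniform on the unit sphere of $\mathbb R^k$ and $\|v\|=1$, then $\mathbb P(|\langle u,v\rangle|>s)\le2e^{-ks^2/2}$ for $s\ge0$.

**Lemma 1.** *Let $h\ge1$. Let $\psi$ be a probability density on $(-\infty,h]$ with mean zero, left-continuous at $h$, such that $\psi/\varphi$ is log-concave. Then $\psi(h)\le(1+Ce^{-h^2/4})\varphi(h)$.*

*Proof.* The density $\psi_*(s)=\varphi(s-a)/\Phi(h-a)$ on $(-\infty,h]$ has mean $a-\varphi(h-a)/\Phi(h-a)$. This mean is negative at $a=0$ and at least $1-2\varphi(0)>0$ at $a=1$. Choose $a\in(0,1)$ for which it vanishes. Then $\psi_*(h)=a$.

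Suppose that $\psi(h)>\psi_*(h)$. Since $\psi/\psi_*$ is log-concave, the set $\{\psi>\psi_*\}$ is an interval, and it contains a left neighborhood of $h$. Its left endpoint $s_0$ is finite because both densities have mass one. The function $(s-s_0)(\psi(s)-\psi_*(s))$ is then nonnegative on $(-\infty,h]$ and positive on $(s_0,h)$. But its integral is zero, because the masses and the means agree. This contradiction gives $\psi(h)\le a$.

Finally, $a=\varphi(h-a)/\Phi(h-a)\le2\varphi(h-1)$, so $ah\le Ce^{-h^2/4}$. Also $1/\Phi(h-1)\le1+2\bar\Phi(h-1)\le1+Ce^{-h^2/4}$. Therefore
$$a\le\frac{\varphi(h)e^{ah}}{\Phi(h-1)}\le(1+Ce^{-h^2/4})\varphi(h).\qquad\square$$

**Lemma 2.** *Let $u_1,\dots,u_n\in\mathbb R^m$ be unit vectors, let $t\ge1$, and let $h_i\in[t,\infty]$. Then*
$$\mathbb P\big(\langle g,u_i\rangle<h_i\text{ for all }i\big)\ge\exp\Big(-(1+Ce^{-t^2/4})\sum_i\bar\Phi(h_i)\Big).$$

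*Proof.* After deleting redundant constraints, we may assume that the $h_i$ are finite and the $u_i$ are distinct. For $r\ge0$ and $\theta\in\mathbb R^m$, define
$$\mathcal P_r=\{y:\langle y,u_i\rangle\le h_i+r\text{ for all }i\},\qquad F(r,\theta)=\int_{\mathcal P_r}e^{\langle\theta,y\rangle}d\gamma(y),\qquad G(r)=\min_\theta F(r,\theta).$$
Each $\mathcal P_r$ contains the unit ball, and $F(r,0)\le1$. So the strictly convex function $F(r,\cdot)$ has a unique minimizer $\theta_r$, which lies in a compact set independent of $r$. As $r\to\infty$, $F(r,\theta)\to e^{\|\theta\|^2/2}$ uniformly on compact sets, and hence $G(r)\to1$.

For almost every $y$, a single index maximizes $\langle y,u_i\rangle-h_i$. Splitting according to this index and applying Fubini's theorem gives $\partial_rF=\sum_iF_i$. Here $F_i(r,\theta)$ is the integral of $e^{\langle\theta,y\rangle}\varphi_m(y)$ over the face $\mathcal P_r\cap\{\langle y,u_i\rangle=h_i+r\}$. Each $F_i$ is continuous by dominated convergence; note that a constraint with $u_l=-u_i$ is never active on this face. Thus $F$ is $C^1$. Since the minimizer is unique and stays in a compact set, the envelope theorem shows that $G$ is $C^1$ with $G'(r)=\partial_rF(r,\theta_r)$.

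Let $\nu_r$ be the probability measure proportional to $\mathbf 1_{\mathcal P_r}(y)e^{\langle\theta_r,y\rangle}d\gamma(y)$. It has mean zero, because $\nabla_\theta F(r,\theta_r)=0$. Let $\psi_i$ be the density of $\langle y,u_i\rangle$ under $\nu_r$, obtained by integrating over hyperplanes. It has mean zero, is supported on $(-\infty,h_i+r]$, and is left-continuous at $h_i+r$, where it equals $F_i(r,\theta_r)/G(r)$. By Prékopa–Leindler, $\psi_i/\varphi$ is log-concave. Lemma 1 now gives
$$(\log G)'(r)=\sum_i\psi_i(h_i+r)\le(1+Ce^{-t^2/4})\sum_i\varphi(h_i+r).$$
Integrate over $r\in[0,\infty)$ and use $\gamma(\mathcal P_0)=F(0,0)\ge G(0)$. $\square$

**Lemma 3.** *Let $u_1,\dots,u_n\in\mathbb R^m$ be unit vectors, and let $I_1,\dots,I_n$ be bounded intervals of total length $2r$. Then*
$$\mathbb P\big(\langle g,u_i\rangle\notin I_i\text{ for all }i\big)\ge2\bar\Phi(r).$$

*Proof.* Discard the intervals of length zero. Let $I_i$ have center $a_i$ and half-length $w_i>0$. For a sign vector $\sigma$, put
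$$s_\sigma=\sum_i\sigma_iw_iu_i,\qquad B_\sigma=\{x:\sigma_i(\langle x,u_i\rangle-a_i)\ge w_i\text{ for all }i\}.$$
The sets $B_\sigma$ are disjoint, and the probability in question is $\sum_\sigma\gamma(B_\sigma)$.

Partition $\mathbb R^m$ into sets $A_\sigma$ by assigning to $y$ the lexicographically first $\sigma$ that maximizes $\frac12\|y+s_\sigma\|^2-\sum_i\sigma_iw_ia_i$. Flipping $\sigma_i$ changes this expression by
$$2w_i\big(w_i-\sigma_i(\langle y+s_\sigma,u_i\rangle-a_i)\big).$$
At a maximizer this change is nonpositive, so $A_\sigma+s_\sigma\subseteq B_\sigma$. With $f(y)=\min_\sigma\varphi_m(y+s_\sigma)$, it follows that
$$\sum_\sigma\gamma(B_\sigma)\ge\sum_\sigma\int_{A_\sigma}\varphi_m(y+s_\sigma)\,dy\ge\int f.$$

Put $\alpha_i=w_i/r$ and $f_i(y)=\min_\pm\varphi_m(y\pm ru_i)$. We have $\sum_i\alpha_iy_i+s_\sigma=\sum_i\alpha_i(y_i+\sigma_iru_i)$, so log-concavity of $\varphi_m$ gives $f(\sum_i\alpha_iy_i)\ge\prod_if_i(y_i)^{\alpha_i}$. Moreover $\int f_i=\int_{\mathbb R}\varphi(|s|+r)\,ds=2\bar\Phi(r)$. Prékopa–Leindler finishes the proof. $\square$

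In the next two statements, $\mathcal K\subsetneq\mathbb R^d$ is a closed convex cone with $p=\gamma(\mathcal K)>0$. We let $z$ be a standard Gaussian vector conditioned to lie in $\mathcal K$, and we put $b=\mathbb Ez\in\mathcal K$ and $\beta=\|b\|$.

**Lemma 4.** *For every $\theta\in\mathbb R^d$,*
$$\gamma(\mathcal K-\theta)\le pe^{\langle\theta,b\rangle},\qquad\mathbb Ee^{\langle\theta,z\rangle}\le e^{\langle\theta,b\rangle+\|\theta\|^2/2}.\tag{3}$$
*Moreover,*
$$0<\tfrac12\mathbb E\operatorname{dist}(g,\mathcal K)^2\le\beta^2\le2\log(1/p).\tag{4}$$

*Proof.* The function $\theta\mapsto\gamma(\mathcal K-\theta)=pe^{-\|\theta\|^2/2}\mathbb Ee^{\langle\theta,z\rangle}$ is log-concave by Prékopa–Leindler. Its logarithm has gradient $b$ at the origin, which proves (3). Taking $\theta=b$ in the same identity and using Jensen's inequality gives $1\ge pe^{\beta^2/2}$. This is the upper bound in (4).

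For the lower bound, consider the convex function
$$f(y)=\|y\|^2-\operatorname{dist}(y,\mathcal K)^2=\sup_{x\in\mathcal K}\big(2\langle x,y\rangle-\|x\|^2\big).$$
Conditioning on a cone does not change the law of the Gaussian norm, so $\mathbb E\|z-b\|^2=d-\beta^2$. Also $\operatorname{dist}(z-b,\mathcal K)\le\beta$. Hargé's inequality gives
$$d-2\beta^2\le\mathbb Ef(z-b)\le\mathbb Ef(g)=d-\mathbb E\operatorname{dist}(g,\mathcal K)^2.$$
The expected squared distance is positive because $\mathcal K$ is closed and is not all of $\mathbb R^d$. $\square$

For $\lambda\ge0$, define
$$\Psi(\lambda)=\int_0^\lambda e^{-\pi s^2/4}ds=\operatorname{erf}\big(\sqrt\pi\lambda/2\big)=1-2\bar\Phi\big(\sqrt{\pi/2}\,\lambda\big).$$
This function is concave and 1-Lipschitz. It also satisfies $\Psi(\lambda)\ge1-e^{-\lambda}$: the difference vanishes at $0$ and at $\infty$, and its derivative is first positive and then negative.

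**Proposition 1.** *Let $W$ be a $d\times m$ Gaussian matrix and let $u_1,\dots,u_n\in\mathbb R^m$ be arbitrary unit vectors. Put $\lambda=np$ and $P=\mathbb P(Wu_i\in\mathcal K\text{ for some }i)$. Then*
$$P\le1-e^{-\lambda}+C\lambda e^{-\beta^2/16},\tag{5}$$
$$P\le(\lambda+\sqrt\lambda)\exp\big(-c\min\{\beta^2,\beta^4/m\}\big),\tag{6}$$
*and, if $p<1/2$,*
$$P\le\Psi(\lambda)+4\lambda\beta^2\Big(\log\frac1{2p}\Big)^{-2/3}.\tag{7}$$

*Proof.* Each $Wu_i$ is a standard Gaussian vector, so $P\le\lambda$. For any unit vector $v\in\mathbb R^d$ we can write
$$Wu_i=y_i+\langle g,u_i\rangle v,\qquad g=W^\top v,\qquad y_i=(I-vv^\top)Wu_i.\tag{8}$$
Here $g\sim\mathcal N(0,I_m)$ is independent of $(y_1,\dots,y_n)$.

*Proof of (5).* Take $v=b/\beta$ and $\mathcal K'=\{x\in\mathcal K:\langle x,v\rangle\ge\beta/2\}$. By (3) and Chernoff's bound, $\gamma(\mathcal K\setminus\mathcal K')\le pe^{-\beta^2/8}$. Hence
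$$P\le P'+\lambda e^{-\beta^2/8},\qquad P':=\mathbb P(Wu_i\in\mathcal K'\text{ for some }i).\tag{9}$$

Since $v\in\mathcal K$, the closed set $\mathcal K'$ is stable under adding positive multiples of $v$. So $Wu_i\in\mathcal K'$ if and only if $\langle g,u_i\rangle\ge h_i$, where
$$h_i=\inf\{s:y_i+sv\in\mathcal K'\}\in[\beta/2,\infty].$$
The thresholds $h_i$ are independent of $g$, and $\mathbb E\sum_i\bar\Phi(h_i)=n\gamma(\mathcal K')\le\lambda$.

If $\beta<2$, then (5) follows from $P\le\lambda$. Otherwise apply Lemma 2 conditionally on the $y_i$, with $t=\beta/2$, and then Jensen's inequality. With $\kappa=Ce^{-\beta^2/16}$,
$$1-P'\ge\mathbb E\exp\Big(-(1+\kappa)\sum_i\bar\Phi(h_i)\Big)\ge e^{-(1+\kappa)\lambda}\ge e^{-\lambda}-\kappa\lambda.$$
Together with (9), this proves (5).

*Proof of (6).* Keep $v$ and the $h_i$, and put $\varepsilon=\min\{1/2,\beta^2/(16m)\}$. Let $\tilde g\sim\mathcal N(0,(1+\varepsilon)^{-1}I_m)$ be independent of the $h_i$, and let $\tilde\varphi$ be its density. Since $e^{h^2/2}\bar\Phi(h)$ is decreasing,
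$$\mathbb P\big(\langle\tilde g,u_i\rangle\ge h_i\text{ for some }i\big)\le\mathbb E\sum_i\bar\Phi\big(\sqrt{1+\varepsilon}\,h_i\big)\le\lambda e^{-\varepsilon\beta^2/8}.$$
A direct computation gives $\int\varphi_m^2/\tilde\varphi=(1-\varepsilon^2)^{-m/2}\le e^{m\varepsilon^2}$. Changing measure from $g$ to $\tilde g$ and applying Cauchy–Schwarz, we get
$$(P')^2\le\lambda e^{m\varepsilon^2-\varepsilon\beta^2/8}\le\lambda e^{-\varepsilon\beta^2/16}.$$
Together with (9), this proves (6).

*Proof of (7).* Let $V$ be the set of unit vectors that have nonnegative inner product with every point of $\mathcal K$. It is nonempty and compact, and $\mathcal K=\{x:\langle x,v'\rangle\ge0\text{ for all }v'\in V\}$. We now choose $v\in V$ to minimize $\langle b,v\rangle$, and we call the minimum $s$. Since $\langle z,v\rangle>0$ almost surely, $s>0$.

We first show that $\mathcal K$ is thin in direction $v$. Put $t=2\beta/s$. If $\operatorname{dist}(x,\mathcal K)\le2\beta$, then $\langle x+tb,v'\rangle\ge-2\beta+ts=0$ for all $v'\in V$, so $x+tb\in\mathcal K$. By (4) and Markov's inequality, the set of such $x$ has Gaussian measure at least $1/2$. Then (3) gives $1/2\le\gamma(\mathcal K-tb)\le pe^{t\beta^2}$, that is,
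$$s\le\frac{2\beta^3}{\log(1/(2p))}.\tag{10}$$

By (10), it suffices to prove $P\le\Psi(\lambda)+2\lambda s^{2/3}$. For $s\ge1$ this follows from $P\le\lambda$. For $s<1$, put $\tau=s^{1/3}$ and $\mathcal K''=\{x\in\mathcal K:\langle x,v\rangle\le\tau\}$. The variable $\langle z,v\rangle$ is nonnegative with mean $s$, so $\gamma(\mathcal K\setminus\mathcal K'')\le ps/\tau$.

Use (8) with the present $v$. We have $Wu_i\in\mathcal K''$ if and only if $\langle g,u_i\rangle$ lies in an interval $I_i\subseteq[0,\tau]$ determined by $y_i$. Its length satisfies $\varphi(\tau)\,\mathbb E|I_i|\le\gamma(\mathcal K'')\le p$. Lemma 3 and the convexity of $\bar\Phi$ on $[0,\infty)$ give
$$\mathbb P(Wu_i\notin\mathcal K''\text{ for all }i)\ge\mathbb E\,2\bar\Phi\Big(\frac12\sum_i|I_i|\Big)\ge2\bar\Phi\Big(\frac\lambda{2\varphi(\tau)}\Big)=1-\Psi\big(\lambda e^{\tau^2/2}\big).$$
Therefore $P\le\Psi(\lambda)+\lambda(e^{\tau^2/2}-1)+\lambda s/\tau\le\Psi(\lambda)+2\lambda s^{2/3}$. $\square$

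The last lemma converts the condition on cosines into a condition on local dimensions.

**Lemma 5.** *There are absolute constants $c_0,C_0>0$ such that, if the tokens are nonzero and $L_\rho\ge C_0$, then $N(c_0L_\rho)+1\le3ne^{-L_\rho/4}$.*

*Proof.* Write $\eta=\eta_\rho$ and $\hat x_l=x_l/\|x_l\|$. Let $S$ index the $k=\lceil\eta^{1/4}n\rceil$ tokens of largest norm. Join two distinct indices of $S$ when their cosine exceeds $\rho$. The average degree $\Delta$ of this graph satisfies $k(\Delta+1)\le\eta n^2$. By Turán's theorem, the graph has an independent set of size at least $k/(\Delta+1)\ge\eta^{-1/2}$. The corresponding vectors $\hat x_l$ have pairwise distances at least $\sqrt{2(1-\rho)}$. Sudakov's inequality therefore gives
$$\mathbb E\max_{l\in S}\langle g,\hat x_l\rangle\ge c\sqrt{L_\rho}.$$

Let $j\notin S$ and $l\in S$, so that $\|x_j\|\le\|x_l\|$. If $y$ is the point of $\mathcal K_j$ nearest to $g$, then
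$$\langle g,x_l-x_j\rangle\le\langle g-y,x_l-x_j\rangle\le2\|x_l\|\operatorname{dist}(g,\mathcal K_j).$$
Hence $\langle g,\hat x_l\rangle\le2\operatorname{dist}(g,\mathcal K_j)+|\langle g,\hat x_j\rangle|$. Taking the maximum over $l$ and then expectations gives $c\sqrt{L_\rho}\le2\sqrt{\delta_j}+1$. For suitable $c_0,C_0$ this implies $\delta_j\ge c_0L_\rho$.

Thus $N(c_0L_\rho)\le k$. Since $\eta^{1/4}n\ge1$ and $\eta\le e^{-L_\rho}$, we have $k+1\le3\eta^{1/4}n\le3ne^{-L_\rho/4}$. $\square$

**Proof of Theorems 1 and 2.** Condition on $W_q$. The queries $q_i=W_q^\top x_i$ lie in an $m$-dimensional subspace of $\mathbb R^{d_h}$. Let the columns of $U\in\mathbb R^{d_h\times m}$ be an orthonormal basis of this subspace. Write $q_i=\|q_i\|Uu_i$ with unit vectors $u_i\in\mathbb R^m$, chosen arbitrarily when $q_i=0$. Then $W=W_kU$ is a Gaussian matrix, and the $(i,j)$ score equals $\|q_i\|\langle Wu_i,x_j\rangle$.

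Let $J$ be the set of indices $j$ such that $x_j$ differs from all earlier tokens and $p_j:=\gamma(\mathcal K_j)>0$. The cones $\mathcal K_j$, $j\in J$, partition $\mathbb R^d$ up to null sets. So the numbers $\lambda_j=np_j$, $j\in J$, sum to $n$. For every concave $\phi$ with $\phi(0)=0$, padding this list with zeros to length $n$ and applying Jensen's inequality gives
$$\sum_{j\in J}\phi(\lambda_j)\le n\phi(1).\tag{11}$$

All rows with $q_i=0$ select the first column. Almost surely, every other row $i$ selects an index $j\in J$ with $Wu_i\in\mathcal K_j$. Hence
$$\mathbb ER\le1+\sum_{j\in J}P_j,\qquad P_j:=\mathbb P(Wu_i\in\mathcal K_j\text{ for some }i).\tag{12}$$
Let $\beta_j$ be the norm of the Gaussian barycenter of $\mathcal K_j$.

*Theorem 1(i) and (1).* The indices with $\delta_j<D$ contribute at most $N(D)$ to (12). For the other indices, $\mathcal K_j\ne\mathbb R^d$ and $\beta_j^2\ge D/2$ by (4). Summing (5) and using (11) with $\phi(\lambda)=1-e^{-\lambda}$ gives
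$$\mathbb ER\le(1-e^{-1})n+Ce^{-D/32}n+N(D)+1.$$
Summing (6) instead, and using (11) with $\phi(\lambda)=\lambda+\sqrt\lambda$, gives (1).

*Theorem 1(ii) and (2).* Note that $\eta_\rho^{\,c(1-\rho)}=e^{-cL_\rho}$. If $L_\rho<C_0$, both bounds follow from $R\le n$ once $C$ is large enough. Otherwise take $D=c_0L_\rho$ in the two bounds just proved and apply Lemma 5.

*Theorem 1(iii).* We may assume $n\ge16$. At most $\sqrt n$ indices in $J$ have $p_j>n^{-1/2}$. Every other index has $\log(1/(2p_j))\ge\frac14\log n$. For such an index, apply (5) if $\beta_j^2\ge16\log\log n$, and apply (7) otherwise. Since $1-e^{-\lambda}\le\Psi(\lambda)$, both cases give
$$P_j\le\Psi(\lambda_j)+C\lambda_j\frac{\log\log n}{(\log n)^{2/3}}\le\Psi(\lambda_j)+\frac{C\lambda_j}{\sqrt{\log n}}.$$
By (11) and (12), $\mathbb ER\le\Psi(1)n+Cn/\sqrt{\log n}+\sqrt n+1$. The last two terms are absorbed by enlarging $C$. $\square$

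### B.1 Sharpness

**Proof of Theorem 3.** We may assume $d_h\ge\log^2n$, since otherwise the claim is trivial for $C\ge1$. Because $XX^\top=I_n$, the matrices $XW_q$ and $XW_k$ are independent Gaussian matrices. So the normalized queries $u_i=q_i/\|q_i\|$ are independent and uniform on the unit sphere of $\mathbb R^{d_h}$. By symmetry, $\mathcal K=\mathcal K_1$ has measure $p=1/n$.

Let $Y=n\,\mathbb P(W_ku_1\in\mathcal K\mid W_k)$, so that $\mathbb EY=1$. Given $W_k$, the rows select their columns independently. Symmetry among the columns and Taylor's theorem at $Y=1$ give
$$\frac{\mathbb ER}n=1-\mathbb E(1-Y/n)^n\ge1-\mathbb Ee^{-Y}\ge1-e^{-1}-\tfrac12\operatorname{Var}Y.\tag{13}$$

It remains to bound $\mathbb EY^2=n^2\,\mathbb P(W_ku_1\in\mathcal K,\ W_ku_2\in\mathcal K)$. Condition on $r=\langle u_1,u_2\rangle$. The pair $(W_ku_1,W_ku_2)$ then has the law of $(g,\ rg+\sqrt{1-r^2}\,g')$, where $g,g'$ are independent standard Gaussian vectors.

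Suppose first that $|r|\le1/2$, and put $t=r/\sqrt{1-r^2}$. Then $t+t^2/2\le\frac32|r|$. Since $\mathcal K$ is a cone, the conditional probability that both vectors lie in $\mathcal K$ equals $p\,\mathbb E\gamma(\mathcal K-tz)$, with $z$ as in Lemma 4. Using both inequalities in (3), and then (4), we get
$$p\,\mathbb E\gamma(\mathcal K-tz)\le p^2\,\mathbb Ee^{t\langle z,b\rangle}\le p^2e^{(t+t^2/2)\beta^2}\le p^2n^{3|r|}.$$
If $|r|>1/2$, the conditional probability is at most $p\le p^2n^{3|r|}$ as well.

Put $\ell=3\log n$. The cap bound and $d_h\ge\log^2n$ now yield
$$\operatorname{Var}Y\le\mathbb Ee^{\ell|r|}-1\le2\ell\int_0^\infty e^{\ell s-d_hs^2/2}ds\le2\ell\sqrt{\frac{2\pi}{d_h}}\,e^{\ell^2/(2d_h)}\le\frac{C\log n}{\sqrt{d_h}}.$$
Substituting this into (13) completes the proof. $\square$
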